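# Large-time asymptotics in deep learning without homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized empirical risk minimization for the neural ODE $\dot{\mathbf x}=\sigma(w\mathbf x+b)$ as the time horizon $T$, which plays the role of depth, tends to infinity. The existing theory needs a positively homogeneous activation and assumes that the data can be interpolated. We treat activations with a nonzero slope at the origin, such as $\tanh$, GELU and SiLU, with no reachability assumption. For a fixed affine output layer which lowers the dimension, and any dataset which no affine map fits, the optimal value is
$$\frac{\alpha\,(\log T-\log\log T)^2}{8\,\sigma'(0)^2\,T}+\mathcal O\Big(\frac{\log T}{T}\Big),$$
where $\alpha$ is the weight decay. The main term does not depend on the data, their number or their dimension. The optimal weights are asymptotically of rank one, and every limit of the trained predictors is the sum of an affine map and a single ridge function. For odd analytic activations and generic scalar labels, the mean squared training error is exactly of order $(\log T)^2/T^2$.

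**Keywords.** Deep learning, neural ODEs, optimal control, weight decay, sigmoid activations, implicit bias.

## 1. Introduction

In supervised learning one seeks a map $\mathbb R^d\to\mathbb R^m$ which reproduces given samples $\{\vec x_i,\vec y_i\}_{i=1}^N$. Residual networks build this map by composing many perturbations of the identity. Their continuous-time counterpart [E, 2017, Haber and Ruthotto, 2017] is the neural ODE
$$\begin{cases}\dot{\mathbf x}_i(t)=\sigma\big(w(t)\mathbf x_i(t)+b(t)\big)&\text{for }t\in(0,T),\\ \mathbf x_i(0)=\vec x_i\in\mathbb R^d.\end{cases}\tag{1.1}$$
The parameters $u=[w,b]$ are trained by minimizing
$$\mathcal J_T(u)=\phi(\mathbf x(T))+\frac\alpha2\|u\|^2_{H^1(0,T)},\tag{1.2}$$
where $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$, $\phi$ is the training error and $\alpha>0$ is fixed.

The limit $T\to+\infty$ is the subject of [Esteve et al., 2020, Theorem 3.1]. That theorem assumes that $\sigma$ is positively homogeneous of degree one and that a minimizer of $\phi$ is reachable. It asserts that, along a subsequence, the final states converge to a minimizer of $\phi$, and the rescaled parameters $Tu^T(T\cdot)$ converge to interpolating parameters of least norm.

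Homogeneity is what allows a control to be slowed down without changing its path, so that its cost becomes $\mathcal O(1/T)$. As the authors note, this excludes sigmoids. The obstruction is a real one. With $\sigma=\tanh$, slowing down a control makes (1.1) linear in the limit, and a linear flow only fits affine data. It is therefore not even clear that depth drives the training error to zero.

### 1.1. Contributions

1. In Theorem 3.1 we find the large-time asymptotics of (1.2) for nonlinear activations with a nonzero slope at the origin. The optimal value is of order $(\log T)^2/T$, with an explicit constant and an explicit second term. The final states and the rescaled parameters both diverge, and we determine how. The predictors nevertheless converge along subsequences, to interpolants which are nonlinear in one direction only.

2. In Theorem 4.1 we show that the mean squared training error is at least of order $(\log T)^2/T^2$. We prove the matching upper bound for generic scalar labels and odd analytic activations, including $\tanh$.

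3. In Theorem 5.1 we prove exact simultaneous controllability of (1.1) at cost $\mathcal O((\log T)^2/T)$. As a consequence (Corollary 5.1), the convergence of the training error in [Esteve et al., 2020] extends to our activations for every continuous $\phi$ allowed there, with a rate.

### 1.2. Bibliographical overview

The revised version [Esteve-Yagüe et al., 2021] of the work above gives the rate $\mathcal O(1/T)$ for the training error. [Bárcena-Petisco, 2021] gives conditions under which the error vanishes for large finite $T$, and [Esteve-Yagüe and Geshkovski, 2021] treats an $L^1$ penalty. All of these results rescale time, and concern dynamics which are homogeneous in the parameters. The limit of vanishing weight decay for a fixed architecture is studied in [Hernández and Zuazua, 2024]. Without homogeneity, it is not equivalent to $T\to+\infty$. We know of no earlier large-time result for (1.1)–(1.2) with a sigmoid.

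The closest mechanism to ours appears in [Boix-Adsera, 2025], which builds on the bottleneck rank of [Jacot, 2022]. That work considers infinitely deep ReLU residual networks with penalized embedding layers. Most layers perform a dilation, whose cost is a squared logarithm, and short stretches do the nonlinear work. We borrow this division of the layers. In our problem there are no trainable embeddings: the dilation is forced by the activation, and its size has to be determined.

Moving some coordinates by a function of a frozen one is a standard device in simultaneous control; see [Li et al., 2019, Ruiz-Balet and Zuazua, 2021].

### 1.3. Outline

Section 2 fixes the setting. Section 3 contains the main theorem, and Section 4 the sharp decay of the training error. Section 5, whose proofs use nothing from Sections 3 and 4, contains the controllability result on which they rely. Section 6 lists open questions.

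**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ for the operator norm. Constants $c,C>0$ may change from line to line. They may depend on the data, $\sigma$, $\phi$ and $\alpha$, but not on $T$ or on the choice of minimizer. We write $f\asymp g$ if $cg\le f\le Cg$. The horizon $T$ is always large, and
$$\lambda:=\frac{\log T}{T},\qquad \ell:=\frac12\big(\log T-\log\log T\big),\qquad\text{so that}\quad\lambda e^{2\ell}=1 .$$
We fix a nonnegative $\chi\in C_c^\infty(0,1)$ with integral one.

## 2. The learning problem

Throughout, $d\ge2$, the inputs $\vec x_i$ are pairwise distinct, and $\sigma$ acts componentwise and satisfies the following.

**Assumption 1.** *The function $\sigma$ is globally Lipschitz and not linear, $\sigma(0)=0$, and there are $a\neq0$ and $M>0$ with $|\sigma'(s)-a|\le M|s|$ for a.e. $s\in\mathbb R$.*

For a Lipschitz function, the last condition holds as soon as $\sigma$ is $C^{1,1}$ near $0$ and $a=\sigma'(0)\ne0$. Examples are $\tanh$, $\arctan$, hard $\tanh$, ELU with unit parameter, GELU and SiLU.

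For any continuous $\phi\ge0$, the functional $\mathcal J_T$ has a minimizer, by the direct method and the compactness of $H^1(0,T)\subset C^0([0,T])$. We denote any minimizer by $u^T$, its state by $\mathbf x^T$, and the minimum by $V_T$.

In Sections 3 and 4 we also make the next assumption. The output layer is fixed, as in [Esteve-Yagüe et al., 2021].

**Assumption 2.** *The training error is*
$$\phi(\mathbf x)=\frac1N\sum_{i=1}^N\operatorname{loss}(P\mathbf x_i,\vec y_i),$$
*where $P:\mathbb R^d\to\mathbb R^m$ is affine and onto, and $m<d$. Each function $\operatorname{loss}(\cdot,y)$ is continuous and nonnegative, vanishes at $y$, and is bounded away from zero outside every neighborhood of $y$. No affine map sends every $\vec x_i$ to $\vec y_i$.*

The *trained predictor* $f_T:\mathbb R^d\to\mathbb R^m$ is the time-$T$ flow of (1.1) with parameters $u^T$, followed by $P$.

**Normalization.** Replacing $(\sigma,u,\alpha)$ by $(\sigma(\cdot/a),au,\alpha/a^2)$, we take $a=1$ in all proofs. The function $\nu(s):=\sigma(s)-s$ then satisfies, for vectors $X,X'$,
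$$\|\nu(X)\|\le M\|X\|^2,\qquad\|\nu(X)-\nu(X')\|\le M(\|X\|+\|X'\|)\|X-X'\|.\tag{2.1}$$

**Remark 1.** The condition $a\ne0$ cannot be dropped. If $|\sigma(s)|\le Ms^2$, then $\|\dot{\mathbf x}_i\|\le M\|u\|^2(1+\|\mathbf x_i\|^2)$, while $\|u^T\|_{H^1}^2\le2\phi(\mathbf x(0))/\alpha$. For large $\alpha$, the optimal states then stay within $\mathcal O(1/\alpha)$ of the inputs for every $T$.

## 3. Asymptotics without homogeneity

Our main result is the following.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. As $T\to+\infty$:*

*(i) The optimal value and the training error satisfy*
$$V_T=\frac{\alpha\,(\log T-\log\log T)^2}{8a^2\,T}+\mathcal O\Big(\frac{\log T}T\Big),\qquad\phi(\mathbf x^T(T))=\mathcal O\Big(\frac{\log T}T\Big).$$

*(ii) One has $\max_i\|\mathbf x_i^T(T)\|\asymp\sqrt{T/\log T}$. Moreover, there are measurable maps $\mathbf e_T:(0,1)\to\mathbb S^{d-1}$ such that*
$$\int_0^1\Big\|\frac{2aT}{\log T}\,u^T(sT)-\big[\mathbf e_T(s)\mathbf e_T(s)^\top,0\big]\Big\|^2\mathrm ds=\mathcal O\Big(\frac1{\log T}\Big).$$

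*(iii) Suppose that the inputs affinely span $\mathbb R^d$. Then every sequence $T_n\to+\infty$ has a subsequence along which $f_{T_n}$ converges locally uniformly on $\mathbb R^d$. The limit satisfies $f(\vec x_i)=\vec y_i$ for all $i$, and has the form*
$$f(x)=A(x)+g(v\cdot x),$$
*with $A$ affine, $v\in\mathbb R^d$, and $g:\mathbb R\to\mathbb R^m$ locally Lipschitz.*

**Discussion.** By Theorem 5.1, these datasets satisfy the reachability hypothesis of [Esteve et al., 2020, Theorem 3.1]. Hence (i) and (ii) show exactly what survives of that theorem. The training error still tends to zero, but neither the final states nor the parameters $Tu^T(T\cdot)$ have a bounded subsequence.

Statement (iii) bears on the expectation that large depth with weight decay favors generalization. Take $m=1$ and $\vec y_i=\|\vec x_i\|^2$, with inputs lying on no common sphere or hyperplane. Every limit predictor is affine on a diameter of the unit ball orthogonal to $v$. Its uniform distance to $\|x\|^2$ on that ball is thus at least $1/2$, however many samples are used.

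**Idea of proof.** Weights of size $1/R$ reach the nonlinear range of $\sigma$ once the data have size $R$. Stretching one direction by a factor $R$ in time $T$ costs $(\log R)^2/T$, and this direction can be hidden in the kernel of the output layer. A burst of weights of size $1/R$ and bounded duration then fits the labels at a cost of order $R^{-2}$. The sum of the two costs is least for $R^2\asymp T/\log T$.

Conversely, a control of $L^1$ norm $L$ amplifies nonlinear effects by at most $e^{2L}$, so no strategy does better. The two bounds are close enough to force every minimizer to stretch at an almost maximal rate, and this is possible in one direction only.

### 3.1. Preliminaries

Choose a unit vector $\mathbf e$ in the kernel of the linear part of $P$, and points $y_i^*\perp\mathbf e$ with $Py_i^*=\vec y_i$. Theorem 5.1(i) provides a control with zero training error, and therefore
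$$V_T\le\frac\alpha2\Big(\frac{\ell^2}T+C_0\lambda\Big),\qquad\|u^T\|_{H^1}^2\le\frac{\ell^2}T+C_0\lambda.\tag{3.1}$$

Write $u=u^T$ and set
$$L(t):=\int_0^t\|u\|,\qquad L:=L(T),\qquad\mu:=\frac LT,$$
$$\Delta:=\|u\|_{H^1}^2-\frac{L^2}T=\int_0^T(\|u\|-\mu)^2+\int_0^T\|\dot u\|^2 .$$
From (3.1) we get $L^2\le\ell^2+C_0\log T$. Hence
$$L\le\ell+C,\qquad\mu\le\lambda,\qquad e^L\int_0^T\|u\|^2\longrightarrow0.\tag{3.2}$$
Since $\|u\|^2\le(\|u\|-\mu)^2+2\mu\|u\|$ and $\|u(t)\|=L'(t)$, we have for every $q>0$
$$\int_0^te^{qL(s)}\|u(s)\|^2\,\mathrm ds\le e^{qL(t)}\Big(\Delta+\frac{2\lambda}q\Big).\tag{3.3}$$

We absorb the bias by adding a coordinate. Let $U$ be the $(d+1)\times(d+1)$ matrix obtained by appending a zero row to $[w,b]$. For $Z\in\mathbb R^{d+1}$, let $X(t;Z)$ solve
$$\dot X=\sigma(UX)=UX+\nu(UX),\qquad X(0)=Z .$$
With $Z_i=(\vec x_i,1)$, we have $X_i(t):=X(t;Z_i)=(\mathbf x_i^T(t),1)$. We regard $P$ as a linear map on $\mathbb R^{d+1}$, so that $f_T(x)=PX(T;(x,1))$.

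Let $\Psi(t,s)$ be the propagator of $\dot X=UX$, and $\Psi(t):=\Psi(t,0)$. Then $\|\Psi(t,s)\|_{\rm op}\le e^{|L(t)-L(s)|}$. The nonlinear part of the flow is
$$\mathcal N(t;Z):=X(t;Z)-\Psi(t)Z=\int_0^t\Psi(t,s)\,\nu\big(U(s)X(s;Z)\big)\,\mathrm ds.\tag{3.4}$$

**Lemma 3.1.** *Fix a ball of $\mathbb R^{d+1}$ centered at $0$. For $T$ large, $t\in[0,T]$ and $Z,Z'$ in this ball,*
$$\|X(t;Z)-X(t;Z')\|\le2e^{L(t)}\|Z-Z'\|\tag{3.5}$$
*and*
$$\begin{aligned}\|\mathcal N(t;Z)-\mathcal N(t;Z')\|&\le Ce^{L(t)}\int_0^t\|u(s)\|^2\,\|X(s;Z)-X(s;Z')\|\,\mathrm ds\\&\le Ce^{2L(t)}(\Delta+\lambda)\|Z-Z'\|.\end{aligned}\tag{3.6}$$

*Proof.* By (2.1), $\frac{\mathrm d}{\mathrm dt}\|X\|\le(\|u\|+M\|u\|^2\|X\|)\|X\|$. As long as $\|X\|\le2e^{L(t)}\|Z\|$, Grönwall's inequality and (3.2) give the better bound $\|X\|\le e^{L(t)+o(1)}\|Z\|$. By continuity, this bound holds on $[0,T]$.

The distance between two solutions $X,X'$ has logarithmic derivative at most $\|u\|+M\|u\|^2(\|X\|+\|X'\|)$. Using (3.2) again gives (3.5).

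For the first inequality in (3.6), insert (2.1) in (3.4) and use $\|\Psi(t,s)\|_{\rm op}(\|X(s)\|+\|X'(s)\|)\le Ce^{L(t)}$. The second follows from (3.5) and (3.3). □

**Lemma 3.2.** *One has $f_T(\vec x_i)\to\vec y_i$ for all $i$, and*
$$\max_i\|P\mathcal N(T;Z_i)\|\ge c,\qquad L=\ell+\mathcal O(1),\qquad\Delta=\mathcal O(\lambda).$$

*Proof.* The training error tends to zero by (3.1), so $f_T(\vec x_i)\to\vec y_i$. The vector $(P\Psi(T)Z_i)_i$ lies in the subspace formed by the values of affine maps at the inputs. By Assumption 2, $(\vec y_i)_i$ is at a positive distance from this subspace. This proves the first bound.

Taking $Z'=0$ in (3.6) now gives $e^{2L}(\Delta+\lambda)\ge c$. Put $h:=\ell-L$, so that $e^{-2L}=\lambda e^{2h}$. Since $2\ell\le\log T$, we also have
$$\frac{L^2}T\ge\frac{\ell^2-2\ell h}T\ge\frac{\ell^2}T-\lambda\max\{h,0\}.$$
Combining both facts with (3.1),
$$ce^{2h}-1\le\frac\Delta\lambda\le C_0+\max\{h,0\}.$$
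Thus $h$ is bounded above, and then so is $\Delta/\lambda$. By (3.2), $h$ is also bounded below. □

We will use the following consequences repeatedly. First, for $Z,Z'$ in a fixed ball,
$$e^{-2L}\asymp\lambda,\qquad\|\mathcal N(t;Z)-\mathcal N(t;Z')\|\le Ce^{-2(L-L(t))}\|Z-Z'\|.\tag{3.7}$$
Second, the definition of $\Delta$ gives, for every interval $I\subset[0,T]$,
$$\|u\|^2_{H^1(I)}\le C(\lambda+\lambda^2|I|),\qquad\Big|\int_I\|u\|-\mu|I|\Big|\le C\sqrt{\lambda|I|}.\tag{3.8}$$
In particular, $\|u\|_{L^\infty}\le C\sqrt\lambda$, by the Sobolev inequality on intervals of length one.

### 3.2. Proof of Theorem 3.1

**Part 1.** By Lemma 3.2, $\|u\|_{H^1}^2=L^2/T+\Delta=\ell^2/T+\mathcal O(\lambda)$. Since $\phi\ge0$, comparison with (3.1) gives both claims in (i).

**Part 2.** Let $B:=\max_{i,t}\|X_i(t)\|$. By (3.5), $B\le Ce^L$ and $\|X_i(s)\|\le CB^{1/2}e^{L(s)/2}$. Lemma 3.2, the first line of (3.6), and (3.3) with $q=1/2$ give
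$$c\le Ce^LB^{1/2}\lambda e^{L/2}\le C(Be^{-L})^{1/2}.$$
So $B\ge ce^L$. If the maximum is attained at $(i,t)$, then $L-L(t)\le C$ by (3.5). Since $\mathcal N$ is bounded,
$$\|\Psi(T)Z_i\|\ge e^{-(L-L(t))}\|\Psi(t)Z_i\|\ge ce^L.$$
Hence $\max_i\|X_i(T)\|\asymp e^L\asymp\lambda^{-1/2}$, which is the first claim in (ii).

For this index $i$, let $n(t):=\Psi(t)Z_i/\|\Psi(t)Z_i\|$. Then
$$\int_0^Tn^\top Un=\log\frac{\|\Psi(T)Z_i\|}{\|Z_i\|}\ge L-C,$$
and therefore
$$\int_0^T\|U-\mu nn^\top\|^2\le\Big(\frac{L^2}T+\Delta\Big)-2\mu(L-C)+\frac{L^2}T=\mathcal O(\lambda).$$
Write $n=\big((1-n_{d+1}^2)^{1/2}\,\mathbf e(t),\,n_{d+1}\big)$ with $\mathbf e(t)\in\mathbb S^{d-1}$ measurable, and let $\bar n:=(\mathbf e(t),0)$. Then $\|nn^\top-\bar n\bar n^\top\|^2=2n_{d+1}^2$. The last row of $U$ vanishes, so $\mu|n_{d+1}|\le\|U-\mu nn^\top\|$. We may therefore replace $n$ by $\bar n$ in the last estimate.

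We may also replace $\mu$ by $\lambda/2$, because $T(\mu-\lambda/2)^2=\mathcal O((\log\log T)^2/T)$. Thus
$$\int_0^T\Big\|u(t)-\frac\lambda2\big[\mathbf e(t)\mathbf e(t)^\top,0\big]\Big\|^2\mathrm dt=\mathcal O(\lambda).$$
The substitution $t=sT$ completes the proof of (ii).

**Part 3.** Let $s_1\ge s_2$ be the two largest singular values of $\Psi(T)$, and let $\zeta_T$ be a unit right singular vector for $s_1$.

The area spanned by two independent solutions of $\dot X=UX$ has logarithmic derivative $\operatorname{tr}(U\pi)\le\sqrt2\|U\|$, where $\pi$ is the orthogonal projection onto their span. Hence $s_1s_2\le e^{\sqrt2L}$, and $s_2\le e^{L/\sqrt2}$. For $Z\perp\zeta_T$ and any $t$,
$$\|\Psi(t)Z\|\le\min\big\{e^{L(t)},\,e^{L-L(t)}s_2\big\}\|Z\|\le(e^Ls_2)^{1/2}\|Z\|\le e^{0.9L}\|Z\|.$$
Consequently, for every $Z\in\mathbb R^{d+1}$,
$$\|\Psi(t)Z-(\zeta_T\cdot Z)\Psi(t)\zeta_T\|\le e^{0.9L}\|Z\|.\tag{3.9}$$
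Together with (3.7), this gives, on any fixed ball,
$$\|X(t;Z)-X(t;Z')\|\le e^{L(t)}|\zeta_T\cdot(Z-Z')|+Ce^{0.9L}\|Z-Z'\|.$$
Insert this in the first line of (3.6). By (3.3), and since $e^{1.9L}\int_0^T\|u\|^2\to0$,
$$\|\mathcal N(T;Z)-\mathcal N(T;Z')\|\le C|\zeta_T\cdot(Z-Z')|+o(1)\|Z-Z'\|.\tag{3.10}$$

Recall that $\mathcal N(T;0)=0$. By the Arzelà–Ascoli theorem, along a subsequence, $\zeta_T\to\zeta$ and $P\mathcal N(T;\cdot)$ converges locally uniformly. By (3.10), the limit has the form $g(\zeta\cdot Z)$ with $g$ locally Lipschitz.

The vectors $P\Psi(T)Z_i=f_T(\vec x_i)-P\mathcal N(T;Z_i)$ are bounded, and the $Z_i$ span $\mathbb R^{d+1}$. So $P\Psi(T)$ is bounded, and it converges to some matrix $A$ along a further subsequence. We conclude that
$$PX(T;Z)\longrightarrow AZ+g(\zeta\cdot Z)\qquad\text{locally uniformly on }\mathbb R^{d+1}.\tag{3.11}$$
Taking $Z=(x,1)$ and shifting the argument of $g$ gives (iii). □

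**Remark 2.** The expansion of $V_T$ also holds for the infimum with an $L^2$ penalty. Indeed, (3.1) remains true. Lemmas 3.1 and 3.2 apply to any control within $\lambda$ of the infimum, once $\int\|\dot u\|^2$ is dropped from $\Delta$.

## 4. Sharp decay of the training error

The bound on $\phi$ in Theorem 3.1 comes from comparing values. For least squares, the structure of the minimizers yields the exact order.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold with $\operatorname{loss}(x,y)=\|x-y\|^2$, and let the inputs affinely span $\mathbb R^d$.*

*(i) For all large $T$, one has $\phi(\mathbf x^T(T))\ge c(\log T)^2/T^2$.*

*(ii) Suppose moreover that $m=1$ and that $\sigma$ is odd and real-analytic. There is a finite union $\mathcal E$ of proper subspaces of $\mathbb R^N$, depending only on the inputs, such that for $(\vec y_i)_i\notin\mathcal E$,*
$$\phi(\mathbf x^T(T))\asymp\frac{(\log T)^2}{T^2}.$$

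The set $\mathcal E$ is explicit. Let $\mathbf 1:=(1,\dots,1)$, and for $z\in\mathbb R^N$ define
$$\mathcal A:=\{(l\cdot Z_i)_i:\ l\in\mathbb R^{d+1}\},\qquad\mathcal S_z:=\{(h(z_i))_i:\ h:\mathbb R\to\mathbb R\text{ odd}\}.$$
The subspace $\mathcal S_z$ depends only on which relations $z_i=\pm z_j$ hold, so there are finitely many of them. We take for $\mathcal E$ the union of those subspaces $\mathcal S_z+\mathcal A$ and $\mathcal S_z+\mathbb R\mathbf 1$ which differ from $\mathbb R^N$.

### 4.1. Proof of Theorem 4.1

We keep the notation of Section 3, and let $r:=(f_T(\vec x_i)-\vec y_i)_i$, so that $\phi(\mathbf x^T(T))=\|r\|^2/N$. By (3.7) and the boundedness of $P\Psi(T)$, the maps $PX(T;\cdot)$ are Lipschitz on bounded sets, uniformly for large $T$.

**Part 1: the lower bound.** Let $t_1:=K/\lambda$. Since $\mu/\lambda\to1/2$, (3.8) allows us to fix $K$ so large that $L(t_1/2)\ge1$. Then $\int_0^{t_1/2}\|u\|^2\ge2\lambda/K$, while $L(t_1)\le C$.

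Put $\psi(t):=\max\{1-t/t_1,0\}$ and $u_\varepsilon:=(1-\varepsilon\psi)u$. By (3.8), $\int\dot\psi\,u\cdot\dot u=\mathcal O(\lambda^2)$. Hence
$$\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}\|u_\varepsilon\|_{H^1}^2=-2\int\psi\big(\|u\|^2+\|\dot u\|^2\big)-2\int\dot\psi\,u\cdot\dot u\le-\frac\lambda K .$$
Because $L(t_1)\le C$, the perturbation moves the states at time $t_1$ by at most $C\varepsilon$, and the unperturbed flow on $[0,t_1]$ has a $C$-Lipschitz inverse. After time $t_1$, the $i$-th perturbed trajectory is therefore an unperturbed trajectory issued from a point within $C\varepsilon$ of $\vec x_i$. So the outputs move by at most $C\varepsilon$, and
$$0\le\mathcal J_T(u_\varepsilon)-\mathcal J_T(u)\le C\varepsilon\|r\|-\frac{\alpha\lambda}{2K}\varepsilon+\mathcal O(\varepsilon^2).$$
Letting $\varepsilon\searrow0$ gives $\|r\|\ge c\lambda$, which is (i).

**Part 2: the upper bound.** Suppose that $\|r\|/\lambda\to+\infty$ along a sequence of horizons. We pass to subsequences freely. We may assume that $r/\|r\|\to\bar r\ne0$ and that (3.11) holds. Put $z_i:=\zeta\cdot Z_i$. Since $\sigma$ is odd, so are $X(T;\cdot)$ and $g$. Thus
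$$\vec y:=(\vec y_i)_i=\big(AZ_i+g(z_i)\big)_i\in\mathcal S_z+\mathcal A.\tag{4.1}$$

We regard $\sigma'(UX_i)$ as a diagonal matrix, and let $J_i(t,s)$ be the propagator of $\sigma'(UX_i)U$. We have $\|\sigma'(UX_i)U-U\|\le M\|u\|^2\|X_i\|$, whose integral tends to zero by (3.2) and (3.5). Hence
$$J_i(t,s)=\Psi(t,s)+o(1)\qquad\text{uniformly while }|L(t)-L(s)|\text{ stays bounded}.\tag{4.2}$$
For a variation $H\in H^1$ of $U$ with zero last row, optimality reads
$$\frac2N\,r\cdot\delta(H)=-\alpha\langle U,H\rangle_{H^1},\qquad\delta_i(H):=\int_0^TPJ_i(T,t)\,\sigma'(UX_i)\,HX_i\,\mathrm dt .$$
Call a family $H=H_T$ *admissible* if it is supported in an interval of length $\mathcal O(1/\lambda)$ and $\|H\|_{H^1}^2=\mathcal O(\lambda)$. For such a family, (3.8) gives $\langle U,H\rangle_{H^1}=\mathcal O(\lambda)$. Dividing by $\|r\|$, we obtain:
$$\text{if $H$ is admissible and }\delta(H)\to\delta,\text{ then }\bar r\cdot\delta=0.\tag{4.3}$$
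We apply this to three families.

*Step 1: $\bar r\perp\mathbf 1$.* Let $p\in\mathbb R^d\setminus\{0\}$ be the gradient of the output layer, and fix $\kappa\in(0,1)$. Vary only the bias, by $\lambda\chi(\lambda(T-t)/\kappa)\,p$. This family is admissible, and $L-L(t)\le C\sqrt\kappa$ on its support by (3.8).

Replacing $\sigma'(UX_i)$ by the identity changes $\delta_i(H)$ by $\mathcal O(\lambda e^L)=o(1)$. So, by (4.2),
$$\delta_i(H)=\int_0^T\lambda\chi\big(\lambda(T-t)/\kappa\big)\,P\Psi(T,t)(p,0)\,\mathrm dt+o(1).$$
The integral does not depend on $i$ and equals $\kappa\|p\|^2(1+\mathcal O(\sqrt\kappa))$. For small $\kappa$, (4.3) gives the claim.

*Step 2: either $\vec y\in\mathcal S_z+\mathbb R\mathbf 1$, or $\bar r\perp\mathcal A$.* If the row vector $A$ is a combination of $\zeta$ and $(0,\dots,0,1)$, the first alternative holds by (4.1). Otherwise, there is $W\perp\zeta$ with zero last coordinate and $AW\neq0$. For $l\in\mathbb R^{d+1}$, take
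$$H(t):=\lambda\chi(\lambda t)\,\Psi(t)W\,l^\top\Psi(t)^{-1}.$$
Its last row vanishes, because $\Psi(t)$ preserves the last coordinate. On its support $L(t)\le C$, so $\|H\|\le C\lambda$ and $\|\dot H\|\le C\lambda(\lambda+\|u\|)$. Thus $H$ is admissible.

On the support we also have
$$X_i=\Psi(t)Z_i+o(1),\qquad\sigma'(UX_i)=I+o(1),\qquad J_i(T,t)=J_i(T,0)\big(\Psi(t)^{-1}+o(1)\big).$$
The row vector $PJ_i(T,0)$ is the differential of $PX(T;\cdot)$ at $Z_i$. It is therefore bounded, and $PJ_i(T,0)W\to AW$ by (3.10). Hence $\delta_i(H)\to(AW)\,l\cdot Z_i$, and (4.3) gives $\bar r\perp\mathcal A$.

*Step 3: $\bar r\perp\mathcal S_z$.* We first locate a time at which some neuron works in its nonlinear range. Since $\sigma$ is odd, analytic and Lipschitz, $|\nu(s)|\le C|s|^3$.

Put $p(t):=P\Psi(T,t)$. By Lemma 3.2, there is an $i$ with $|\int_0^Tp(t)\nu(UX_i)\,\mathrm dt|\ge c$. By (3.3), the times with $L(t)\le L-\Lambda$ contribute at most $Ce^{-\Lambda}$ to this integral. We fix $\Lambda$ so that this is less than $c/2$. On the remaining times, $p(t)$ is bounded.

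Moreover, $UX_i$ is bounded because $\|u\|_{L^\infty}\le Ce^{-L}$, and $\int_0^T\|UX_i\|^2\le C$ by (3.3). The cubic bound on $\nu$ thus provides a time $t_*$ and an index $j\le d$ with
$$L-L(t_*)\le\Lambda,\qquad|p_j(t_*)|\ge c,\qquad|(UX_i)_j(t_*)|\ge c.\tag{4.4}$$
Note that $t_*\to+\infty$. Define
$$\gamma_T:=e^{-L}\Psi(t_*)\zeta_T,\qquad\omega_T(s):=e^L\big(U(t_*+s)\gamma_T\big)_j\quad\text{for }s\in[-t_*,0].$$
Then $\|\gamma_T\|\le1$, and $\|\omega_T\|^2_{H^1(-\tau,0)}\le C(1+\lambda\tau)$ by (3.8). We may assume that $i$ and $j$ are fixed, $p_j(t_*)\to\bar p\ne0$, $\gamma_T\to\gamma$, and $\omega_T\to\omega\in H^1(-\infty,0)$ locally uniformly.

For bounded $s$, we have $\Psi(t_*+s,t_*)\to I$. So (3.7) and (3.9) give, for every $k$ and locally uniformly in $s$,
$$e^{-L}X_k(t_*+s)\to z_k\gamma,\qquad(UX_k)_j(t_*+s)\to z_k\,\omega(s).$$
By (4.4), $\omega(0)\ne0$, and hence $\gamma\neq0$. Being continuous and square integrable, $\omega$ has a range containing an open interval.

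For $\psi\in C_c^\infty(-\infty,0)$, let $H(t)$ have $j$-th row $e^{-L}\psi(t-t_*)\gamma^\top$ and all other rows zero. This family is admissible, and by (4.2),
$$\delta_k(H)\to\bar p\,\|\gamma\|^2\int\psi(s)\,z_k\,\sigma'(z_k\omega(s))\,\mathrm ds .$$
By (4.3), the function $\xi\mapsto\sum_k\bar r_kz_k\sigma'(z_k\xi)$ vanishes on the range of $\omega$. By analyticity it vanishes everywhere, and integrating gives $\sum_k\bar r_k\sigma(z_k\xi)=0$ for all $\xi$.

Group the terms according to $|z_k|$, using that $\sigma$ is odd, and apply Lemma 5.1 below. We get $\sum_{|z_k|=\rho}\operatorname{sign}(z_k)\bar r_k=0$ for every $\rho>0$. This says that $\bar r\perp\mathcal S_z$.

*Conclusion.* By (4.1) and the three steps, one of the spaces $\mathcal S_z+\mathbb R\mathbf 1$ and $\mathcal S_z+\mathcal A$ contains $\vec y$ and is orthogonal to $\bar r$. Since $\vec y\notin\mathcal E$, this space is $\mathbb R^N$. Then $\bar r=0$, a contradiction. Hence $\|r\|=\mathcal O(\lambda)$. □

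## 5. The cost of the zero training error regime

We now construct the controls used in (3.1). Only Assumption 1 is in force.

**Theorem 5.1.** *For each target below, the stated control exists for all sufficiently large $T$.*

*(i) Let $\mathbf e$ be a unit vector, $\Pi:=I-\mathbf e\mathbf e^\top$, and $y_1^*,\dots,y_N^*\in\mathbf e^\perp$. There is $u\in H_0^1(0,T)$ such that $\Pi\mathbf x_i(T)=y_i^*$ for all $i$, and*
$$\|u\|_{H^1}^2\le\frac{\ell^2}{a^2T}+C\lambda.$$

*(ii) Let $y_1^*,\dots,y_N^*\in\mathbb R^d$ be pairwise distinct. There is $u\in H_0^1(0,T)$ such that $\mathbf x_i(T)=y_i^*$ for all $i$, and*
$$\|u\|_{H^1}^2\le\frac{16\,\ell^2}{a^2T}+C\lambda.$$

Using the control of (ii) as a competitor gives the following.

**Corollary 5.1.** *Let $\phi\ge0$ be continuous and attain its minimum at a configuration of pairwise distinct points. Then, for large $T$,*
$$\phi(\mathbf x^T(T))-\min\phi+\frac\alpha2\|u^T\|_{H^1}^2\le\frac{2\alpha(\log T)^2}{a^2T}.$$

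The flow of (1.1) is injective, so this hypothesis holds whenever a minimizer of $\phi$ is reachable. By Theorem 3.1, the order of the right-hand side cannot be improved.

### 5.1. Proofs

**Lemma 5.1.** *If $z_1,\dots,z_n>0$ are distinct, the functions $\xi\mapsto\sigma(z_k\xi)$ are linearly independent on $\mathbb R$.*

*Proof.* Suppose that $\sum c_k\sigma(z_k\xi)\equiv0$. Differentiating at $0$ gives $\sum c_kz_k=0$, so $\sum c_k\nu(z_k\xi)\equiv0$.

Since $\sigma$ is not linear, we can choose a sign so that $G(t):=e^{-3t/2}\nu(\pm e^t)$ is not identically zero. This function is continuous, and it is integrable because $|\nu(s)|\le C\min\{s^2,|s|\}$. It satisfies $\sum c_kz_k^{3/2}G(t+\log z_k)\equiv0$.

Taking Fourier transforms, $\sum c_kz_k^{3/2}e^{\mathrm i\tau\log z_k}=0$ on an interval of values of $\tau$ where $\widehat G\ne0$. Exponentials with distinct frequencies are independent on any interval, so all the $c_k$ vanish. □

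*Proof of Theorem 5.1.* Let $\eta\in(0,1)$ be a small constant, to be fixed in Part 3, and put
$$R:=\sqrt{\eta/\lambda},\qquad D_\rho:=\Pi+\rho\,\mathbf e\mathbf e^\top.$$
For large $T$ we have $0<\log R\le\ell$. Also, $\|D_\rho^{-1}\|_{\rm op}\le1$ for $\rho\ge1$. We describe a state $x$ *at scale $\rho$* by the variable $\xi:=D_\rho^{-1}x$.

**Part 1: four elementary moves.** Each move is a control in $H_0^1$ of its time interval, and its cost is its squared $H^1$ norm. Moves can thus be concatenated, and their costs add up.

We show that, on any fixed bounded set and for small $\eta$, each move acts on $\xi$ as an *ideal map*, up to an error $C\eta+o(1)$. Here $C$ is independent of $\eta$, and $o(1)$ refers to $T\to+\infty$ with $\eta$ fixed.

*(a) Rotations and translations at scale $1$.* Use $\lambda\chi(\lambda t)[w_0,b_0]$ on $(0,1/\lambda)$, at cost $\mathcal O(\lambda)$. In the time $s=\lambda t$, the equation reads
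$$\frac{\mathrm dx}{\mathrm ds}=\chi(s)(w_0x+b_0)+\mathcal O(\lambda).$$
The ideal map is the time-one flow of $w_0x+b_0$. It can be any rotation or any translation.

*(b) Dilation from scale $1$ to scale $R$.* On an interval of length $\tau\ge T/5$, use $b=0$ and $w=\beta(t)\mathbf e\mathbf e^\top$. Here $\beta$ is the trapezoidal function with ramps of length one and integral $\log R$. Its height is $\log R/(\tau-1)\le3\lambda$, and the cost is at most
$$\frac{\ell^2}{\tau-1}+\mathcal O(\lambda^2).$$
With $\rho(t):=\exp\int_0^t\beta$, the variable $\xi=D_{\rho(t)}^{-1}x$ solves $\dot\xi=D_\rho^{-1}\nu\big(\dot\rho\,(\mathbf e\cdot\xi)\,\mathbf e\big)$. Hence
$$\|\dot\xi\|\le M\dot\rho^2\|\xi\|^2,\qquad\int\dot\rho^2\le3\lambda\int\rho\,|\dot\rho|\le2\lambda R^2=2\eta.$$
The ideal map is the identity. Using $-\beta$ gives a *contraction* from scale $R$ to scale $1$, with the same estimates.

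*(c) Half-turn at scale $R$.* Let $Q:=-\Pi+(-1)^{d-1}\mathbf e\mathbf e^\top$. This is a rotation, so $Q=\exp\Omega$ with $\Omega$ skew-symmetric. It commutes with $D_R$, and $Q^2=I$.

Use the control of (a) with $[w_0,b_0]=[\Omega,0]$. In the rotating frame, the state $Y$ satisfies $\|\dot Y\|\le C\lambda^2\|Y\|^2$ and $\|Y(0)\|\le CR$. Since $\lambda R\to0$, it moves by at most $C\lambda R^2=C\eta$ in time $1/\lambda$. The ideal map is $Q$.

*(d) Burst at scale $R$.* Given $\omega\in H_0^1(0,\tau_0;\mathbb R^d)$, with $\tau_0$ independent of $T$, use $b=0$ and $w=R^{-1}\omega(t)\mathbf e^\top$. The cost is $\lambda\|\omega\|_{H^1}^2/\eta$, and
$$\dot\xi=\big(\Pi+R^{-1}\mathbf e\mathbf e^\top\big)\,\sigma\big((\mathbf e\cdot\xi)\,\omega(t)\big).$$
Up to an error $\mathcal O(1/R)$, which is uniform for $\omega$ bounded in $H^1$, the move acts as
$$\xi\mapsto\xi+\Pi S_\omega(\mathbf e\cdot\xi),\qquad S_\omega(z):=\int_0^{\tau_0}\sigma(z\,\omega(t))\,\mathrm dt.$$

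**Part 2: shears.** Perform in turn a burst $\omega^+$, a half-turn, a burst $(-1)^{d-1}\omega^-$, and a second half-turn. The ideal map of this sequence is
$$\xi\mapsto\xi+\Pi\,(S_{\omega^+}-S_{\omega^-})(\mathbf e\cdot\xi).\tag{5.1}$$
Consider $N$ points whose coordinates $z_i:=\mathbf e\cdot\xi_i$ are positive and distinct. We claim that (5.1) can displace them by arbitrary vectors $q_i\in\mathbf e^\perp$.

By Lemma 5.1, there are reals $\omega_1,\dots,\omega_N$ for which the matrix $(\sigma(z_i\omega_n))_{i,n}$ is invertible. Solve
$$\sum_{n=1}^N\sigma(z_i\omega_n)\,\theta_n=q_i,\qquad\theta_n\in\mathbb R^d.$$
Let the $j$-th component of $\omega^\pm$ pass through the values $0,\omega_1,\dots,\omega_N,0$ by linear transitions of unit duration. It rests at $\omega_n$ for a time $\max\{\pm\theta_{n,j},0\}$, and finally stays at $0$ until a sufficiently large time $\tau_0$.

The transitions contribute equally to $S_{\omega^+}$ and $S_{\omega^-}$. Hence $(S_{\omega^+}-S_{\omega^-})(z_i)=q_i$, as claimed.

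If the $q_i$ vary in a bounded set and the $z_i$ vary slightly, the same $\omega_n$ and $\tau_0$ can be kept. The functions $\omega^\pm$ then stay bounded in $H^1$ and vary continuously in the uniform norm.

**Part 3: proof of (i).** Let $y$ range over the closed unit ball $\mathcal B$ around $y^*$ in $(\mathbf e^\perp)^N$. Concatenate the following moves:

1. a rotation which makes the $\mathbf e$-coordinates of the inputs distinct;
2. a translation which makes them positive;
3. a dilation;
4. the shear which brings the $\Pi$-components of the ideal points to $y$.

The moves other than the dilation take a total time $\mathcal O(1/\lambda)$, independent of $y$. We give all the remaining time to the dilation.

Let $F(y):=(\Pi\mathbf x_i(T))_i$ be the actual outcome. The map $F$ is continuous. The ideal maps are Lipschitz, uniformly in $y\in\mathcal B$, and do not depend on $\eta$ or $T$. Since $\Pi D_R=\Pi$, it follows that
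$$\|F(y)-y\|\le C\eta+o(1)\qquad\text{uniformly on }\mathcal B.$$
Fix $\eta$ small enough. For large $T$, the map $y\mapsto y^*+y-F(y)$ then sends $\mathcal B$ into itself. Brouwer's fixed point theorem gives a $y$ with $F(y)=y^*$. The cost of the corresponding control is at most
$$\frac{\ell^2}{T-\mathcal O(1/\lambda)}+\mathcal O(\lambda)=\frac{\ell^2}T+\mathcal O(\lambda).$$

**Part 4: proof of (ii).** Choose orthonormal vectors $\mathbf e,\mathbf e'$ such that the numbers $\mathbf e\cdot\vec x_i$ are distinct, and so are the numbers $\mathbf e'\cdot y_i^*$. Almost every orthonormal pair will do. Let $y$ range over a small closed ball around $y^*$.

Translate along $\mathbf e$, dilate, shear, contract, and translate back, so that ideally $\vec x_i$ goes to $(\mathbf e\cdot\vec x_i)\mathbf e+\Pi y_i$. These points have the distinct $\mathbf e'$-coordinates $\mathbf e'\cdot y_i$. They differ from the $y_i$ by multiples of $\mathbf e$, which is orthogonal to $\mathbf e'$. The same sequence of moves with $\mathbf e'$ in place of $\mathbf e$ therefore takes them ideally to the $y_i$.

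The fixed point argument of Part 3 makes the interpolation exact. The two dilations and two contractions each receive a time $T/4-\mathcal O(1/\lambda)$, so the total cost is at most $16\ell^2/T+\mathcal O(\lambda)$. □

## 6. Concluding remarks and outlook

Large depth drives the training error to zero for the activations of Assumption 1, as it does for homogeneous ones, but by a different mechanism. To leading order, the whole parameter budget goes into stretching one direction to size $\sqrt{T/\log T}$. This explains both why the main term of the optimal value ignores the data and why the limit predictor is nonlinear in a single direction.

### 6.1. Outlook

1. **The next term.** The data enter $V_T$ only through the remainder $\mathcal O(\log T/T)$. Identifying this term should give a variational principle which selects $v$ and $g$ in Theorem 3.1(iii).

2. **The case $m=d$.** The stretched direction can no longer be hidden from the output layer. Corollary 5.1 applies when the labels are distinct, but we do not claim that its constant is optimal.

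3. **Other labels and activations.** We have proved the upper bound in Theorem 4.1 only for generic scalar labels and odd analytic activations. In the other cases covered by that theorem, the training error lies between $c(\log T/T)^2$ and $C\log T/T$.

## References

[Bárcena-Petisco, 2021] Bárcena-Petisco, J. A. Optimal control for neural ODE in a long time horizon and applications to the classification and simultaneous controllability problems. Preprint hal-03299270.

[Boix-Adsera, 2025] Boix-Adsera, E. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149.

[E, 2017] E, W. A proposal on machine learning via dynamical systems. *Communications in Mathematics and Statistics*, 5(1):1–11.

[Esteve et al., 2020] Esteve, C., Geshkovski, B., Pighin, D., and Zuazua, E. Large-time asymptotics in deep learning. arXiv:2008.02491, version of August 2020.

[Esteve-Yagüe and Geshkovski, 2021] Esteve-Yagüe, C. and Geshkovski, B. Sparsity in long-time control of neural ODEs. arXiv:2102.13566.

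[Esteve-Yagüe et al., 2021] Esteve-Yagüe, C., Geshkovski, B., Pighin, D., and Zuazua, E. Large-time asymptotics in deep learning. arXiv:2008.02491, version of March 2021.

[Haber and Ruthotto, 2017] Haber, E. and Ruthotto, L. Stable architectures for deep neural networks. *Inverse Problems*, 34(1):014004.

[Hernández and Zuazua, 2024] Hernández, M. and Zuazua, E. The cost of simultaneous controllability and regularized learning in deep ReLU networks. arXiv:2409.06555.

[Jacot, 2022] Jacot, A. Implicit bias of large depth networks: a notion of rank for nonlinear functions. arXiv:2209.15055.

[Li et al., 2019] Li, Q., Lin, T., and Shen, Z. Deep learning via dynamical systems: an approximation perspective. arXiv:1912.10382.

[Ruiz-Balet and Zuazua, 2021] Ruiz-Balet, D. and Zuazua, E. Neural ODE control for classification, approximation and transport. arXiv:2104.05278.
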